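# Causal Discovery under Selection Bias with Linear non-Gaussian Latent Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback, latent variables and selection bias are three classical obstacles to causal discovery. For linear non-Gaussian models, the first two are now understood through overcomplete independent component analysis. Selection makes the noises dependent, and that tool no longer applies. We study all three obstacles together, with the graph and the numbers of latent and selection variables unknown. We first show that non-Gaussianity alone then identifies nothing: one latent and one selection variable generate any sufficiently smooth, rapidly decaying density exactly, with any prescribed causal effects. We then show that identifiability returns when every noise is a piecewise smooth variable plus a Gaussian error, however small. On every graph without redundant vertices, and for almost all parameters, the selected data determine the smallest such model up to an explicit equivalence, which we also characterize graphically. If the non-Gaussian parts are bounded and selection is by thresholds, the unselected distribution is identified too, and selection causes no loss of causal information.

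## 1 INTRODUCTION

Causal discovery infers causal relations from observational data, and such data rarely show the whole system. In a single-cell experiment, genes regulate each other in loops, many regulators are unmeasured, and only surviving cells are sequenced. Restricting the analysis to the neighborhood of a target gene hides still more variables. It is therefore natural to ask what can be learned when cycles, latent variables and selection occur together.

Linear non-Gaussian (LiNG) models give sharp answers when there is no selection. Independent component analysis (ICA) identifies acyclic graphs uniquely (Shimizu et al., 2006) and cyclic graphs up to a permutation of the equations (Lacerda et al., 2008). Dai et al. (2024) obtain the local part of this information from the Markov blanket of a target. Overcomplete ICA (Eriksson and Koivunen, 2004) extends the theory to latent variables (Hoyer et al., 2008; Salehkaleybar et al., 2020; Adams et al., 2021). The most general result is that of Dai et al. (2026), who characterize distributional equivalence with arbitrary latent structure and cycles. All of these results need the noises to be independent in the sampled population.

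Much less is known under selection. Methods based on conditional independence allow both latent variables and selection, globally (Spirtes et al., 1995) and locally (Li et al., 2026), but they recover neither hidden structure nor causal strengths. Functional models have been used to orient an edge under selection (Zhang et al., 2016) and to detect selection (Kaltenpoth and Vreeken, 2023). Classical corrections start from a given selection equation or graph (Heckman, 1979; Bareinboim et al., 2014). Closest to our setting, Dai et al. (2025) show that covariance ranks remain informative in linear Gaussian models under linear selection. We adopt their selection mechanism and ask what the full non-Gaussian distribution determines.

**Contributions.** We prove that, with unrestricted non-Gaussian noise, one latent and one selection variable make every matrix of causal effects compatible with the data (Theorem 1). For a dense nonparametric class of noises, we prove a replacement for the overcomplete ICA theorem that holds under selection (Theorem 2). It applies generically to every irreducible graph, cyclic or not, even with only two observed variables (Theorem 3). This extends the equivalence theory of Dai et al. (2026) to selection (Theorem 4). Finally, we show that unknown threshold selection, including selection on latent variables, can be undone exactly (Theorem 5). All proofs are in Appendix A.

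## 2 PROBLEM SETUP

### 2.1 Notations, Definitions, and the Goal

Let $\mathcal G$ be a directed graph without self-loops. Cycles are allowed. Its vertices are divided into observed vertices $X$, latent vertices $L$, and childless selection vertices $S$. Put
$$V=X\cup L,\qquad n=|X|\ge2,\qquad m=|L|,\qquad d=n+m,\qquad N=d+|S|.$$
In the population, $\mathbf V=(\mathbf X,\mathbf L)$ satisfies
$$\mathbf V=B\mathbf V+\mathbf E. \tag{1}$$
Here $B_{ij}=0$ unless $j\to i$, the matrix $I-B$ is invertible, and the noises $E_i$ are independent with densities $f_i$.

Each $s\in S$ has a weight vector $c_s\in\mathbb R^d$, supported on its parents, and a function $f_s:\mathbb R\to[0,1]$. A unit is recorded with probability $\prod_s f_s(c_s\cdot\mathbf V)$, whose mean is assumed positive. For example, $f_s(u)$ may be the probability that $u$ plus an independent noise falls in an acceptance set.

Let $C$ have rows $c_s$, and let $w_1,\dots,w_N$ be the rows of
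$$W=\begin{bmatrix}I-B\\ C\end{bmatrix}\in\mathbb R^{N\times d}.$$
The *observed law* has density
$$p(x)\ \propto\ \int_{\mathbb R^m}\prod_{i=1}^N f_i\big(w_i\cdot(x,l)\big)\,dl. \tag{2}$$
We call the $f_i$ *factors*, and we call the law of $\mathbf X$ in (1) the *population law*. The goal is to recover the model from $p$ alone.

### 2.2 Equivalent Models

Formula (2) has some evident symmetries. Let $J=[I_n\ \ 0]\in\mathbb R^{n\times d}$.

**Definition 1.** Two matrices $W,W'$ of the same size are *equivalent* if $W'=\Pi DWT$, where $\Pi$ is a permutation matrix, $D$ is invertible and diagonal, and $T$ is invertible with $JT=J$.

The matrix $T$ changes the latent coordinates, and $\Pi D$ reorders and rescales the factors. If all factors are bounded and integrable, each can serve as a noise density or as a selection function after normalization. Every equivalent matrix of the form above then yields the same observed law. For $L=S=\emptyset$ this is the equivalence of Lacerda et al. (2008). For $S=\emptyset$ it is the usual indeterminacy of overcomplete ICA. The question is whether there are any other ambiguities.

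## 3 THE LIMITS OF NON-GAUSSIANITY

Without selection, non-Gaussian noise is essentially all that is needed. The following example shows what changes.

**Example 1.** Let $X_i=L+E_i$. Suppose that $L$ concentrates near widely separated points $t_1,t_2,\dots$, and that each $E_i$ concentrates near $-t_1,-t_2,\dots$. In the population, the $n+1$ noises choose their clusters $k_0,\dots,k_n$ independently. The statistic $L-\sum_iE_i$ is near $\sum_i t_{k_i}$, and for suitable $t_k$ it reveals whether all the choices agree. Selecting on agreement makes the noises share one hidden label. The shapes of the clusters are still free, so the model can imitate a very general mixture.

This idea yields an exact representation theorem.

**Theorem 1 (Universality).** *Let $p$ be a smooth positive density on $\mathbb R^n$. Suppose that each derivative of $\log p$ of order at least two is bounded, and that $p(x)=O(|x|^{-k})$ for every $k$. Let $B_0$ be any $n\times n$ matrix with zero diagonal and $I-B_0$ invertible. Then $p$ is the observed density of a model*
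$$\mathbf X=B_0\mathbf X+\mathbf 1L+\mathbf E$$
*with one latent root and one selection vertex. All noise densities can be taken to be non-Gaussian Schwartz functions, and the selection function can be taken smooth.*

The hypotheses hold for every bounded random vector plus an independent nondegenerate Gaussian vector. Such laws are dense in total variation among laws with densities. Hence, at any sample size, a level-$\alpha$ test of the hypothesis "the direct effects are $B_0$" in this model has power at most $\alpha$ against every density.

Any identifiability theorem must therefore restrict the factors of the competing models, and not only those of the true one. Smoothness and moment conditions do not suffice.

## 4 LING DISCOVERY UNDER SELECTION

We first define a class of factors. We then give a representation that replaces the mixing matrix, state the identification theorem, and translate it into graphical terms.

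### 4.1 Regular Models

**Definition 2.** A *shape* is a nonnegative locally finite measure $\nu$ on $\mathbb R$ with a finite nonempty set $K$ of *knots*, such that:

1. Off $K$, the measure has a smooth density. Outside some compact set, this density and each of its derivatives are bounded.
2. Each $v\in K$ is a power singularity. That is, for some $\alpha\ge0$ and complex $c\ne0$,
$$b_v(\xi):=\int e^{\mathrm i\xi(u-v)}\chi(u)\,\nu(du)\sim c\,\xi^{-\alpha}\qquad(\xi\to+\infty),$$
where $\chi\in C_c^\infty$ is real, equals $1$ near $v$, and vanishes near the other knots.

A model is *regular* if each factor is the convolution of a shape $\nu_i$ with a centered Gaussian density of standard deviation $\sigma_i>0$. For $i\in V$, we require that $\nu_i$ be a probability measure and that the derivatives in item 1 also be integrable outside a compact set.

Item 2 does not depend on the choice of $\chi$, and $K$ is exactly the singular support of $\nu$. Finitely supported laws and the uniform, triangular, Beta, Gamma, Laplace and Pareto laws are shapes. Regular noises include all finite Gaussian location mixtures, so they are dense in total variation. No shape or $\sigma_i$ is assumed known.

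For selection, Lebesgue measure on an interval gives a noisy window, and Lebesgue measure on a half-line gives a probit. More generally, thresholding a response with regular noise gives a regular factor, because integrating a shape raises each exponent $\alpha$ by one.

### 4.2 A Substitute for the Mixing Matrix

Divide $w_i$ by $\sigma_i$ and rescale $\nu_i$ accordingly, so that every Gaussian part is standard. This does not affect equivalence. For the standardized $W$, define
$$P=W(W^\top W)^{-1}W^\top,\qquad Q=I-P,\qquad G=J(W^\top W)^{-1}W^\top,\qquad \Sigma=GG^\top.$$
Then $GW=J$ and $GP=G$. Write $g_1,\dots,g_N\in\mathbb R^n$ for the columns of $G$.

**Lemma 1.** *The observed law of a regular model is the law of $G\mu+\mathbf Z$. Here $\mathbf Z\sim\mathcal N(0,\Sigma)$ is independent of $\mu\in\mathbb R^N$, and $\mu$ has law*
$$F(\mu)\prod_{i=1}^N\nu_i(d\mu_i),\qquad F(\mu)\propto e^{-\mu^\top Q\mu/2}. \tag{3}$$

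Without selection, $Q=0$ and this is noisy overcomplete ICA. Each selection vertex adds one source, and selection couples the sources only through the pairwise interactions in $Q$.

### 4.3 Identification from the Observed Law

Let $K_i$ be the knot set of the standardized shape $\nu_i$.

**Definition 3.** A regular model is *faithful* if:

- **(F1)** No $\nu_i$ is a point mass, and any two of the $g_i$ are linearly independent.
- **(F2)** For each $i$, the points $\sum_{j\ne i}v_jg_j$, with $v\in\prod_{j\ne i}K_j$, are distinct modulo $\mathbb Rg_i$.
- **(F3)** If $i\ne j$ and $|K_i|=|K_j|=1$, then no third $g_k$ lies in the span of $g_i$ and $g_j$.

**Theorem 2 (Identifiability with cycles, latent variables and selection).** *Consider a faithful regular model with $N$ vertices. Any regular model with the same observed law has $N'\ge N$ vertices. If $N'=N$, then $|L'|=|L|$, $|S'|=|S|$, and $W'$ is equivalent to $W$.*

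The competing model may have any graph, any weights and any shapes. If it is also faithful, then $N'=N$ by symmetry.

The proof has three parts. Singularities separate $G\mu$ from $\mathbf Z$ and reveal the directions $g_i$. The relative strengths of these singularities then reveal the off-diagonal entries of $P$, up to scaling. Finally, a rigidity lemma for projections shows that this information determines $W$ up to equivalence.

**Example 2.** Dai et al. (2025) observe that a latent parent of four variables and a selection child of four independent variables give the same tetrad constraints. Theorem 2 distinguishes them, since it identifies $|L|$ and $|S|$ separately.

### 4.4 Irreducible Graphs

Some vertices are redundant. A latent root with one child only adds to that child's noise. Two selections on the same single variable act as one. The next definition excludes such redundancies.

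The *factor graph* of $\mathcal G$ is the undirected bipartite graph with a factor node for each $i\in V\cup S$ and a variable node for each $j\in V$. They are adjacent when $i=j$ or $j\to i$. Write $\operatorname{ch}(Z)$ for the children of a vertex set $Z$.

**Definition 4.** The graph $\mathcal G$ is *irreducible* if:

- **(I1)** $|\operatorname{ch}(Z)\setminus Z|\ge2$ for every nonempty $Z\subseteq L$.
- **(I2)** In the factor graph, any two factor nodes are joined to observed variable nodes by two vertex-disjoint paths.

Condition (I1) is the irreducibility condition of Dai et al. (2026), with selection vertices counted as children.

**Theorem 3 (Faithfulness is generic).**

*(a) Let $\mathcal G$ be irreducible. Fix any shapes such that none is a point mass and at most one has a single knot. Dilate the $i$-th shape by $a_i>0$, normalizing selection functions to be at most one. Then the model is faithful for Lebesgue-almost all edge weights, dilations $a_i$ and standard deviations $\sigma_i$.*

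*(b) If $\mathcal G$ is not irreducible, then for all weights and factors, (2) can be rewritten as an integral of the same form with fewer nonnegative factors.*

Part (a) needs no pure children, sparsity, acyclicity, or bound on $|L|$ and $|S|$ in terms of $n$.

### 4.5 Equivalent Graphs

Call two irreducible graphs on the same observed vertices *equivalent* if, for almost all weights on either one, some weights on the other give an equivalent matrix. Take shapes of finite mass as in Theorem 3(a). By Theorem 2 and Section 2.2, equivalence then says exactly that each graph reproduces, with a regular model, the observed law of almost every model on the other.

For $Z\subseteq V$, let $\mathcal M_Z(\mathcal G)$ be the family of sets of factor nodes that can be matched into $Z$ in the factor graph. This is a transversal matroid.

**Theorem 4 (Graphical criterion).** *Irreducible graphs $\mathcal G$ and $\mathcal G'$ are equivalent if and only if some bijection between their factor nodes maps $\mathcal M_L(\mathcal G)$ onto $\mathcal M_{L'}(\mathcal G')$, and maps $\mathcal M_{L\cup\{x\}}(\mathcal G)$ onto $\mathcal M_{L'\cup\{x\}}(\mathcal G')$ for every $x\in X$.*

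The characterization by matchings in the selection-free case is due to Dai et al. (2026). Here the bijection may also exchange structural equations with selection mechanisms.

**Example 3.** Let $X_1\to X_2$ have weight $b\ne0$, and select by a noisy window on $X_2$. The three linear forms are $x_1$, $x_2-bx_1$ and $x_2$. Any one of them can play the role of the selection. The two other members of the class are $X_2\to X_1$ with selection on $X_1$, and independent $X_1,X_2$ with selection on $X_2-bX_1$.

## 5 THRESHOLD SELECTION

The exchange in Example 3 is possible because a window looks like a noise density. A threshold can be told apart from bounded noise.

Call a regular model *bounded* if $\nu_i$ has compact support for $i\in V$, and each selection shape has constant density near $+\infty$ and near $-\infty$. A selection is *open-ended* if at least one of these two constants is positive. Every rule that thresholds a response with regular noise of compactly supported shape is open-ended. This includes the probit.

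**Theorem 5 (Threshold selection can be undone).** *Consider a faithful bounded model whose selections are all open-ended. Take any bounded model with the same observed law and no more vertices. Then:*

1. *The permutation in Theorem 2 can be taken to map structural equations to structural equations, and selections to selections.*
2. *The two models have the same population law.*

By item 1, the mixing matrix $J(I-B)^{-1}$ is identified up to the order and scale of its columns. This is what overcomplete ICA provides from unselected data. No instrument, selection rate or external sample is used.

**Corollary 1.** *If moreover $L=\emptyset$, then $B$ is identified up to the equivalence class of Lacerda et al. (2008), and $C$ is identified up to the order and scale of its rows. If the graph is also acyclic, then $B$ is identified uniquely.*

In particular, the local effects around a target described by Dai et al. (2024) remain identifiable from the selected law of all observed variables.

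## 6 CONCLUSION

Once latent variables and selection occur together, non-Gaussianity alone places no restriction on causal effects. Within regular models, the smallest explanation is generically unique up to the evident symmetries. Within bounded models, threshold selection adds no ambiguity.

These results concern the exact observed law, and we give no finite-sample guarantee. The positive results do not cover hard truncation, logistic selection, or noises without a Gaussian part. Finding the largest class of factors for which Theorem 2 holds remains open.

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Theorem 1

The hypotheses on $p$ are invariant under invertible linear maps. Passing to $(I-B_0)\mathbf X/\varepsilon$, we may assume that $B_0=0$ and that the derivatives of $\log p$ of orders $2,\dots,n+1$ are bounded by an arbitrarily small $\delta$.

**Step 1: a rapidly convergent nonnegative expansion.** We construct smooth functions $h_{k,i}\ge0$, for $k\ge1$ and $0\le i\le n$, such that
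$$p(x)=\sum_k\int h_{k,0}(u)\prod_{i=1}^nh_{k,i}(x_i-u)\,du. \tag{4}$$
They will be supported in $[-k-1,k+1]$ and satisfy $\|h_{k,i}\|_{C^j}=O(k^{-\ell})$ for all $j,\ell$.

Choose $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\sum_{k\in\mathbb Z}\psi(\cdot-k)=1$. Put $u_0=u$ and $u_i=y_i-u$, and define
$$\Psi_0(y)=\int\prod_{i=0}^n\psi(u_i)\,du.$$
This function is supported in $[-2,2]^n$, and its translates by $\mathbb Z^n$ sum to one.

For $z\in\mathbb Z^n$, let $b_z=\nabla\log p(z)$ and write
$$p(z+y)=p(z)e^{b_z\cdot y}\big(1+e_z(y)\big).$$
On $[-\pi,\pi]^n$, each $C^j$ norm of $e_z$ is bounded uniformly in $z$, and its $C^{n+1}$ norm is $O(\delta)$. Multiply $e_z$ by a fixed cutoff that is supported in $(-\pi,\pi)^n$ and equals one on $[-2,2]^n$. Expanding in a Fourier series gives, on $[-2,2]^n$,
$$e_z(y)=\sum_{\omega\in\mathbb Z^n}c_{z,\omega}\cos(\omega\cdot y+\theta_{z,\omega}),\qquad c_{z,\omega}\ge0.$$
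The coefficients decay faster than any power of $|\omega|$, uniformly in $z$. For small $\delta$, we also have $\sum_\omega c_{z,\omega}\le2^{-n}$. Therefore
$$1+e_z(y)=\Big(1-2^n\sum_\omega c_{z,\omega}\Big)+\sum_\omega2^nc_{z,\omega}\big(1+2^{-n}\cos(\omega\cdot y+\theta_{z,\omega})\big)$$
is a combination with nonnegative weights.

We use the identity
$$1+2^{-n}\cos\Big(\sum_{i=0}^n\theta_i\Big)=3^{-n}\sum_{\substack{\zeta\in(\mathbb Z/3)^{n+1}\\ \sum_i\zeta_i=0}}\ \prod_{i=0}^n\Big(1+\cos\big(\theta_i+\tfrac{2\pi}3\zeta_i\big)\Big).$$
To check it, expand the product into exponentials with exponent vectors in $\{-1,0,1\}^{n+1}$. Averaging over $\zeta$ leaves only the three constant vectors.

Put $\omega_0=\sum_{i\ge1}\omega_i$ and $b_{z,0}=\sum_{i\ge1}b_{z,i}$. Then $\omega\cdot y=\sum_{i=0}^n\omega_iu_i$, and likewise for $b_z\cdot y$. Thus $\Psi_0(y)p(z+y)$ is a sum of terms
$$w\int\prod_{i=0}^n\psi(u_i)\,e^{b_{z,i}u_i}\big(1+\cos(\omega_iu_i+\vartheta_i)\big)\,du,\qquad 0\le w\le p(z)c_{z,\omega}.$$
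There is also one term without cosines, of weight at most $p(z)$, which we index by $\omega=0$. In each term, multiply each of the $n+1$ factors by $w^{1/(n+1)}$. With $y=x-z$, summing over $z$ gives (4).

It remains to check the decay. The Hessian of $\log p$ is bounded, so for every fixed $\rho$,
$$p(z)e^{\rho|b_z|}\le C_\rho\max_{|y|\le\rho}p(z+y).$$
The right side decays faster than any power of $|z|$. Hence every $C^j$ norm of every factor decays faster than any power of $\|(z,\omega)\|_\infty$. List the terms in increasing order of this norm. The $k$-th term then satisfies
$$\|(z,\omega)\|_\infty\le k\le C\big(1+\|(z,\omega)\|_\infty\big)^{2n}.$$
This gives the claimed supports and decay.

**Step 2: separating the terms.** We remove cross terms with an average-free set, a device familiar from Coppersmith and Winograd (1990). Choose $t_1,t_2,\dots$ successively so that
$$\big|t_{k_0}+\dots+t_{k_n}-(n+1)t_k\big|>2(n+1)(\bar k+1)+1 \tag{5}$$
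whenever $k_0,\dots,k_n$ are not all equal, where $\bar k=\max(k,k_0,\dots,k_n)$.

At stage $\bar k$ there are at most $\bar k^{\,n+2}$ new constraints. In each, $t_{\bar k}$ has a nonzero integer coefficient, so each excludes an interval of length $O(\bar k)$. We can therefore arrange that $k+1\le t_k\le Ck^{n+3}$ for all $k$.

**Step 3: the model.** Define
$$f_0(l)=\sum_kh_{k,0}(l-t_k),\qquad f_i(e)=\sum_kh_{k,i}(e+t_k)\quad(1\le i\le n).$$
These are nonzero Schwartz functions, since $t_k$ grows polynomially. Each vanishes on a half-line, so none is Gaussian.

Choose a smooth $q:\mathbb R\to[0,1]$ that equals one on the union of the intervals $(n+1)[t_k-k-1,\ t_k+k+1]$ and vanishes at distance at least one from that union. Expand
$$\int f_0(l)\prod_{i=1}^nf_i(x_i-l)\ q\Big(l-\sum_{i=1}^n(x_i-l)\Big)\,dl$$
as a sum over $(k_0,\dots,k_n)$. On the support of a term, the argument of $q$ is within $\sum_i(k_i+1)$ of $\sum_it_{k_i}$. So $q=1$ there if all indices agree, and $q=0$ there otherwise, by (5). The integral therefore equals (4). Normalizing the $f_i$ to be densities changes only the constant in (2). ∎

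### A.2 Proof of Lemma 1

The product of the factors at $v\in\mathbb R^d$ is proportional to $\int e^{-|Wv-\mu|^2/2}\prod_i\nu_i(d\mu_i)$. With $\hat v=(W^\top W)^{-1}W^\top\mu$,
$$|Wv-\mu|^2=(v-\hat v)^\top W^\top W(v-\hat v)+\mu^\top Q\mu.$$
So $\mu$ has marginal law (3), and given $\mu$, the vector $v$ is $\mathcal N(\hat v,(W^\top W)^{-1})$. Applying $J$ proves the lemma. ∎

We record two estimates. First, let $W_V$ and $W_S$ be the upper and lower blocks of $W$. Since $W_V$ is invertible, $\mu^\top Q\mu\ge c\,|\mu_S-W_SW_V^{-1}\mu_V|^2$ for some $c>0$. Hence
$$\int e^{-\mu^\top Q\mu/4}\prod_i|\tau_i|(d\mu_i)<\infty \tag{6}$$
whenever $\tau_i$ is a finite measure for $i\in V$, and has uniformly bounded mass on unit intervals for $i\in S$.

Second, each derivative of $F$ is $F$ times a polynomial in $Q\mu$. It is therefore $O(e^{-\mu^\top Q\mu/4})$.

### A.3 Proof of Theorem 2

We need two lemmas. The first uses localized Fourier transforms, as in the theory of wave front sets (Hörmander, 1983, Chapter VIII).

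Let $\mathbf Y=G\mu$. For $t\in\mathbb R^n\setminus\{0\}$, put $\gamma_j=t\cdot g_j$ and $A=\{j:\gamma_j\ne0\}$. This set is nonempty because $G$ has rank $n$. For $v\in K_A:=\prod_{j\in A}K_j$, write $\gamma\cdot v=\sum_{j\in A}\gamma_jv_j$. Let $\nu^v$ be the product of the point mass at $\mu_A=v$ with the measures $\nu_j$, $j\notin A$. Write $b_{j,v_j}$ for the function in Definition 2 belonging to $\nu_j$.

**Lemma 2.** *In a regular model, fix a real $\kappa\in C_c^\infty(\mathbb R)$ and $z\in\mathbb R^n$. Put*
$$I_z(r)=\mathbb E\big[e^{\mathrm i(rt+z)\cdot\mathbf Y}\kappa(t\cdot\mathbf Y)\big].$$

*(a) If $\operatorname{supp}\kappa$ contains no value $\gamma\cdot v$, then $I_z(r)=O(|r|^{-k})$ for all $k$.*

*(b) Suppose that exactly one $v\in K_A$ has $\gamma\cdot v\in\operatorname{supp}\kappa$, and that $\kappa(\gamma\cdot v)=1$. Then, as $r\to+\infty$,*
$$\frac{e^{-\mathrm ir\gamma\cdot v}I_z(r)}{\prod_{j\in A}b_{j,v_j}(r\gamma_j)}\longrightarrow\int e^{\mathrm iz\cdot G\mu}F(\mu)\,\nu^v(d\mu).$$

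*Proof.* For $j\in A$, split $\nu_j$ into pieces $\chi_{j,v}\nu_j$ supported very near its knots, and a remainder with a smooth density. The derivatives of the remainder are integrable if $j\in V$, and bounded if $j\in S$. Expand the product measure.

If a term contains a remainder in coordinate $j$, integrate by parts $k$ times in $\mu_j$. Since $\gamma_j\ne0$, the estimates in A.2 show that the term is $O(|r|^{-k})$. The other terms are indexed by $v\in K_A$. For small enough cutoffs, such a term vanishes unless $\gamma\cdot v\in\operatorname{supp}\kappa$. This proves (a).

For (b), integrate $\kappa(t\cdot G\mu)e^{\mathrm iz\cdot G\mu}F(\mu)$ over the coordinates outside $A$. The result is a smooth function $\Psi(\mu_A)$. Only its values near $v$ matter, so we may assume that it has compact support. Write $\Psi(v+u)=\int\hat\Psi(\eta)e^{\mathrm i\eta\cdot u}d\eta$. The remaining term, normalized as in the statement, is
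$$\int\hat\Psi(\eta)\prod_{j\in A}\frac{b_{j,v_j}(r\gamma_j+\eta_j)}{b_{j,v_j}(r\gamma_j)}\,d\eta. \tag{7}$$
By Definition 2 and $b(-\xi)=\overline{b(\xi)}$, each ratio tends to one. For large $r$ it is bounded by $C(1+|\eta_j|)^{\alpha_j}$, where $\alpha_j$ is the exponent at $v_j$, because
$$1+|r\gamma_j|\le(1+|r\gamma_j+\eta_j|)(1+|\eta_j|).$$
By dominated convergence, (7) tends to $\Psi(v)$. The terms with a remainder are negligible, since the denominator decays only polynomially. ∎

**Lemma 3 (Rigidity).** *Let $(P,G)$ and $(P',G')$ arise from matrices $W,W'$ with $N$ rows and full column rank. Suppose that $G$ has no zero column and that*
$$G'=G\Lambda,\qquad P'=\Lambda P\Lambda+\Delta,$$
*with $\Lambda,\Delta$ diagonal and $\Lambda$ invertible. Put $\Xi=\Lambda^2+\Delta-I$ and $D=\Lambda^{-1}(I+\Xi)$. Then $D$ is invertible, and $W'=DWT$ for an invertible $T$ with $JT=J$. Moreover,*
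$$P\Xi P=0,\qquad Q\Delta Q=0,\qquad G\Delta Q=0. \tag{8}$$

*Proof.* The identities $P'^2=P'$ and $G'P'=G'$ become
$$P\Lambda^2P+P\Delta+\Delta P-P=\Gamma:=\Lambda^{-2}\Delta(I-\Delta), \tag{9}$$
$$G\Lambda^2P+G\Delta=G. \tag{10}$$
Multiplying (10) by $Q$ on the right gives $G\Delta Q=0$. Multiplying (9) by $G$ on the left and using (10) gives $G\Delta P=G\Gamma$. Thus $G\Delta=G\Gamma$. No column of $G$ vanishes, so $\Delta=\Gamma$, which says that $\Delta\Xi=0$. Multiplying (9) on both sides by $P$, or on both sides by $Q$, now gives the rest of (8).

Since $\Delta\Xi=0$, each $1+\Xi_{ii}$ equals $1$ or $\Lambda_{ii}^2$. So $D$ is invertible. For $u$ in the range of $P$, (8) gives $P(I+\Xi)u=u$. Therefore
$$P'Du=\Lambda u+\Lambda^{-1}\Delta u=Du,\qquad G'Du=GP(I+\Xi)u=Gu.$$
The first identity shows that $\operatorname{rank}P\le\operatorname{rank}P'$. The hypotheses are symmetric in the two matrices, so the ranks are equal. Hence $W'=DWT$ with $T$ invertible. The second identity gives $J=G'W'=GWT=JT$. ∎

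We now prove the theorem. Primes refer to the competing model.

**Step 1: the Gaussian part.** Fix $t\ne0$. The function $\gamma\cdot v$ has a unique maximizer $v(t)$ on $K_A$. By Lemma 2(a) with $z=0$, the law of $t\cdot\mathbf Y$ has a smooth density away from the values $\gamma\cdot v$. By Lemma 2(b), it is not smooth at $\gamma\cdot v(t)$, since the limit is positive. So $\gamma\cdot v(t)$ is the largest singular point of this law. The same holds in the competing model.

If $t^\top\Sigma't>t^\top\Sigma t$, then Lemma 1 and the equality of observed laws show that the characteristic function of $t\cdot\mathbf Y$ has Gaussian decay. This contradicts the existence of a singular point. The reverse inequality is excluded in the same way. Hence $\Sigma=\Sigma'$, and $\mathbf Y$ and $\mathbf Y'$ have the same law.

**Step 2: the directions.** Let $\pi_t$ be the image under $G$ of the probability measure proportional to $F\nu^{v(t)}$. Choose $\kappa$ to isolate the largest singular point in both models. By Lemma 2(b), $I_z(r)/I_0(r)$ tends to the characteristic function of $\pi_t$ at $z$. Hence $\pi_t=\pi_t'$.

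Since $F>0$, the law $\pi_t$ fails to be a point mass exactly when $t\perp g_j$ for some $j$ such that $g_j\ne0$ and $\nu_j$ is not a point mass. By (F1), these $t$ form a union of $N$ distinct hyperplanes, with the origin removed. The competing model gives at most $N'$ hyperplanes. So $N'\ge N$.

Assume from now on that $N'=N$. After reordering the rows of $W'$, we have $G'=G\Lambda$ with $\Lambda=\operatorname{diag}(\lambda_i)$ invertible.

**Step 3: the shapes.** Choose $t\neq 0$ orthogonal to $g_i$ and to no other $g_j$. Then $\pi_t$ lives on a line parallel to $g_i$. Along this line it is a translate of $\nu_i$ times the exponential of a polynomial of degree at most two. Compare this with $\pi_t'$. For some $\beta_i$, the map $\phi_i(u)=\lambda_iu-\beta_i$ sends $\nu_i'$ to $e^{R_i}\nu_i$, where $R_i$ is a real polynomial of degree at most two. Comparing singular supports gives $\phi_i(K_i')=K_i$.

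Next choose $t$ orthogonal to no $g_j$. Then $v(t)=\Lambda v'(t)-\beta$. The equality $\pi_t=\pi'_t$ says that $Gv(t)=G\Lambda v'(t)$. Hence $G\beta=0$.

It follows that $\tilde\mu=\Lambda\mu'-\beta$ satisfies $\mathbf Y'=G\tilde\mu$ and has law $e^RF\prod_i\nu_i$, where
$$e^{R(\mu)}F(\mu)=F'\big(\Lambda^{-1}(\mu+\beta)\big)\prod_ie^{R_i(\mu_i)}. \tag{11}$$
Here $R$ is a real polynomial of degree at most two. For $i\ne j$, its coefficient of $\mu_i\mu_j$ is
$$R_{ij}=\frac{P'_{ij}}{\lambda_i\lambda_j}-P_{ij}.$$

**Step 4: the interactions.** Take $t\ne0$ and a point $v\in K_A$ whose value $\gamma\cdot v$ is attained only once. Since $G\beta=0$, corresponding knot vectors have the same values in the two models. Apply Lemma 2(b) to both. By the one-dimensional case of (7), replacing $\nu_j$ with $e^{R_j}\nu_j$ multiplies $b_{j,v_j}$ asymptotically by $e^{R_j(v_j)}$. We obtain
$$\int e^{\mathrm iz\cdot G\mu}\big(e^{R(\mu)}-1\big)F(\mu)\,\nu^v(d\mu)=0\qquad\text{for all }z.$$
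If the vectors $g_j$, $j\notin A$, are linearly independent, then Fourier uniqueness and continuity give
$$R=0\quad\text{on }\{v\}\times\prod_{j\notin A}\operatorname{supp}\nu_j. \tag{12}$$

Fix $i$. By (F1) and (F2), a generic $t\perp g_i$ has $A=\{j:j\ne i\}$ and gives distinct values $\gamma\cdot v$. So $R$ vanishes on $\operatorname{supp}\nu_i\times\prod_{j\ne i}K_j$. The support of $\nu_i$ has at least two points. If $|K_j|\ge2$, a mixed second difference in the coordinates $i,j$ therefore gives $R_{ij}=0$. By symmetry, the same holds if $|K_i|\ge2$.

Suppose instead that $|K_i|=|K_j|=1$. If $N\ge3$, use (F3) to choose $t$ orthogonal to $g_i,g_j$ and to no other column. Then (12) with $v=v(t)$ gives $R_{ij}=0$. If $N=2$, then $G$ is invertible, and the conclusion follows directly from the equality of the laws of $\mathbf Y$ and $\mathbf Y'$.

Thus $R$ is a sum of univariate polynomials. By (12), the $i$-th one is constant on $\operatorname{supp}\nu_i$.

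**Step 5: the matrix.** We have shown that $P'-\Lambda P\Lambda$ is diagonal. Lemma 3 now gives $d'=d$ and the equivalence of $W$ and $W'$. Since $N'=N$, we get $|L'|=|L|$ and $|S'|=|S|$. ∎

### A.4 Proof of Theorem 3

Here $W$ is not standardized. For a set $A$ of rows, define
$$\operatorname{con}(A)=\operatorname{rank}W_{A,V}+\operatorname{rank}W_{A^c,L}-m.$$
This is the usual matroid connectivity function for the rows of $W$ together with those of $J$. For $Z\subseteq V$, let $\operatorname{nb}(Z)=Z\cup\operatorname{ch}(Z)$ be the factor nodes adjacent to $Z$.

**Part (a).** Take weights at which every submatrix has its generic rank. The unit diagonal does not affect generic ranks, because rows can be rescaled. By König's theorem, each such rank is the least number of rows and columns covering the nonzero entries.

We claim that $\operatorname{con}(A)\ge2$ whenever $|A|\ge2$. Minimum covers give sets $Z_1\subseteq V$ and $Z_2\subseteq L$ with
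$$\operatorname{rank}W_{A,V}=|Z_1|+|A\cap\operatorname{nb}(V\setminus Z_1)|,\qquad \operatorname{rank}W_{A^c,L}=m-|Z_2|+|\operatorname{nb}(Z_2)\setminus A|.$$
Let $\partial$ be the disjoint union of $A\cap\operatorname{nb}(V\setminus Z_1)$ and $\operatorname{nb}(Z_2)\setminus A$. Then
$$\operatorname{con}(A)=|Z_1\setminus Z_2|-|Z_2\setminus Z_1|+|\partial|.$$
We have $\operatorname{nb}(Z_2\setminus Z_1)\subseteq\partial$. So if $Z_2\setminus Z_1\ne\emptyset$, the claim follows from (I1).

Otherwise, delete the variable nodes $Z_1\setminus Z_2$ and the factor nodes $\partial$. This deletes exactly $\operatorname{con}(A)$ nodes. The remaining nodes of $A$ have neighbors only in $Z_2$, and the nodes of $Z_2$ have neighbors only in $A$. So $A$ is cut off from $X$, and the claim follows from (I2).

Now fix two rows $A_0=\{i,j\}$. They are independent, since $2\le\operatorname{con}(A_0)\le\operatorname{rank}W_{A_0,V}$. Consider two linear matroids on the other rows. In the first, rows are taken modulo $w_i,w_j$. In the second, they are restricted to the columns $L$. The matroid intersection theorem (Edmonds, 1970) says that the largest common independent set has size $\min_H\big(r_1(H)+r_2(H^c)\big)$, where $r_1,r_2$ are the rank functions. Here this equals
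$$\min_H\operatorname{con}(H\cup A_0)+m-2\ \ge\ m.$$
Extend a common independent set of size $m$ to a set $H_0$ of $d-2$ rows such that $W_{H_0\cup A_0}$ is invertible. Then $W_{H_0,L}$ has rank $m$. Extending these columns to a column basis of $W_{H_0}$ leaves out a pair $O\subseteq X$. Hence $W_{H_0}$ stacked on the two rows $J_O$ is invertible as well.

Put $\Theta=\operatorname{diag}(\theta_k)$ with $\theta_k=\sigma_k^{-2}$, and $\Omega=W^\top\Theta W$. Apply the Cauchy–Binet formula to $\det(\Omega+xW_{A_0}^\top J_O)$ and compare coefficients of $x^2$:
$$\det\Omega\ \det\big(J_O\Omega^{-1}W_{A_0}^\top\big)=\sum_{|H|=d-2}\det\begin{bmatrix}W_H\\W_{A_0}\end{bmatrix}\det\begin{bmatrix}W_H\\J_O\end{bmatrix}\prod_{k\in H}\theta_k.$$
The monomial of $H_0$ has a nonzero coefficient. Since $g_k=\sigma_k^{-1}J\Omega^{-1}w_k$, the vectors $g_i,g_j$ are independent for almost all $\sigma$. This proves (F1).

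The $g_k$ do not depend on the dilations. A failure of (F2) is one of finitely many conditions
$$\sum_{j\ne i}a_j\sigma_j^{-1}\delta_jg_j\in\mathbb Rg_i,$$
where $\delta\ne0$ is a vector of differences of the original knots. By (F1), each condition confines $a$ to a proper linear subspace. Condition (F3) is vacuous. Fubini's theorem completes part (a).

**Part (b).** We first find $A$ with $\operatorname{con}(A)<\min(2,|A|)$.

If $Z$ violates (I1), take $A=\operatorname{nb}(Z)$. Rows outside $A$ vanish on $Z$, so $\operatorname{con}(A)\le|A|-|Z|\le1$.

If a pair $\{i,j\}$ violates (I2), Menger's theorem gives one node $c$ that meets every path from the pair to $X$. Let $A$ and $Z$ be the factor and variable nodes reachable from $\{i,j\}\setminus\{c\}$ without using $c$. Add $c$ to $A$ if it is a factor node. Then $Z\subseteq L$ and $|A|\ge2$. Also $\operatorname{rank}W_{A,V}\le|Z|+1$, and rows outside $A$ vanish on $Z$. So $\operatorname{con}(A)\le1$.

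In (2), integrate first along the subspace $U_0=\{v:Jv=0,\ W_{A^c}v=0\}$, which has dimension $m-\operatorname{rank}W_{A^c,L}$. Only the factors in $A$ vary along $U_0$. Their integral depends only on the class of $W_Av$ modulo $W_AU_0$. Since $W_A$ is injective on $U_0$, this class lies in a space of dimension $\operatorname{con}(A)\le1$. So the $|A|$ factors are replaced by $\operatorname{con}(A)<|A|$ factors. ∎

### A.5 Proof of Theorem 4

For generic weights, $\mathcal M_Z$ is the family of independent row sets of the columns $Z$ of $W$. For special weights, that family can only shrink.

**Necessity.** Right multiplication by $T$ with $JT=J$ preserves the span of the columns $L$, and the span of the columns $L\cup\{x\}$. Take a generic $W$ on $\mathcal G$ and an equivalent $W'$ on $\mathcal G'$. The row permutation maps each of the $n+1$ families of $\mathcal G$ into the corresponding family of $\mathcal G'$. By symmetry, corresponding families have equal cardinality. So the inclusions are equalities.

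**Sufficiency.** Identify the rows by the given bijection. Comparing ranks gives $|L|=|L'|=m$. Since rows can be rescaled, treat all permitted entries, including the diagonal ones, as free.

The *profile* of a matrix consists of the span $U$ of its latent columns and the classes of its observed columns modulo $U$. Two full-rank matrices with the same profile differ by a $T$ with $JT=J$. We show that a property of profiles holds almost everywhere for one graph exactly when it does for the other. This suffices: for each graph, apply it to the property of being the profile of a matrix on that graph with nonzero diagonal and invertible upper block.

First consider $U$. The supports $A_1,\dots,A_m$ of the latent columns form a presentation of the transversal matroid $\mathcal M_L$. A transversal matroid of rank $m$ has a unique maximal presentation by $m$ sets, up to order (Bondy, 1972). So it is enough to consider adding one row $e$ to one support $A_j$ without changing the matroid.

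Let $H$ be the complement of $A_j$. The enlarged presentation shows that the rank of $H$ exceeds that of $H\setminus\{e\}$. In the original presentation, both ranks are computed from the columns other than $j$. So, generically, some combination $y$ of those columns equals one at $e$ and vanishes on $H\setminus\{e\}$. With the other columns fixed, the map
$$(w,\tau)\mapsto w+\tau y$$
is a linear bijection from $\mathbb R^{A_j}\times\mathbb R$ to $\mathbb R^{A_j\cup\{e\}}$, and it leaves $U$ unchanged. Hence both presentations give the same null sets of subspaces $U$.

Now let $A_x$ and $A_x'$ be the supports of an observed column in the two graphs. The complement of $A_x'$ has the same rank in $\mathcal M_{L'\cup\{x\}}(\mathcal G')$ as in $\mathcal M_{L'}(\mathcal G')$. The same therefore holds for $\mathcal G$. So a generic column supported on $A_x$ lies in $U+\mathbb R^{A_x'}$. By symmetry, $U+\mathbb R^{A_x}=U+\mathbb R^{A_x'}$ for almost every $U$. Given $U$, the class of each observed column thus ranges linearly over the same space in both graphs. This proves the claim about profiles. ∎

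### A.6 Proof of Theorem 5 and Corollary 1

By Theorem 2, $N'=N$. We use the standardized matrices and the notation of A.3.

For $s\in S$, the shape $\nu_s'$ is an affine image of $e^{R_s}\nu_s$, so its support is unbounded. In a bounded model it must therefore be a selection shape. Since $|S'|=|S|$, item 1 follows. Moreover, $\nu_s$ and $e^{R_s}\nu_s$ both have constant positive density on some common half-line. So $R_s$ is constant.

The definition of $\Xi$ gives $\Lambda^{-1}Q'\Lambda^{-1}=Q-\Lambda^{-2}\Xi$. By (11), the $i$-th univariate part of $R$ is, up to a constant,
$$R_i(u)+\frac{\Xi_{ii}}{2\lambda_i^2}(u+\beta_i)^2-(Q\beta)_i\,u. \tag{13}$$
By Step 4 of A.3, this is constant on $\operatorname{supp}\nu_i$. For $s\in S$, it follows that $\Xi_{ss}=0$ and $(Q\beta)_s=0$.

We have $W^\top\Xi W=0$ by (8), and $W^\top Q\beta=0$ by the definition of $Q$. Since $W_V$ is invertible, we conclude that
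$$\Xi=0,\qquad Q\beta=0.$$
By (13), each $R_i$ is now constant on $\operatorname{supp}\nu_i$. For $i\in V$ both shapes are probability measures, so $\phi_i$ sends $\nu_i'$ exactly to $\nu_i$.

Let $M=[JW_V^{-1}\ \ 0]$. This is the unique $n\times N$ matrix with $MW=J$ whose selection columns vanish. The population law is the law of $M(\mathbf U+\boldsymbol\zeta)$, where the $U_i\sim\nu_i$, $i\in V$, are independent, the other coordinates of $\mathbf U$ are irrelevant, and $\boldsymbol\zeta$ is an independent standard Gaussian vector. Since $W'=\Lambda^{-1}WT$, uniqueness gives $M'=M\Lambda$. Since $MW=GW$, we also have $MP=G$, that is, $M=G+MQ$.

The non-Gaussian parts agree. Indeed, $M'\mathbf U'$ has the law of $M\mathbf U+M\beta$, and $M\beta=G\beta+MQ\beta=0$.

The Gaussian parts agree as well. Since $\Xi=0$, we have $\Delta=I-\Lambda^2$, and (8) gives
$$MM^\top-M'M'^\top=(G+MQ)\,\Delta\,(G+MQ)^\top=G\Delta G^\top=\Sigma-\Sigma'=0.$$
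This proves item 2.

For Corollary 1, $L=\emptyset$ forces $T=I$. By item 1, the matrices $I-B'$ and $C'$ arise from $I-B$ and $C$, respectively, by permuting and scaling rows. If the graph is acyclic, $I-B$ is unit triangular in a causal order. Only the identity permutation of its rows keeps the diagonal nonzero, and the unit diagonal fixes the scaling. So $B'=B$. ∎
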